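\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym,bm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Saturated optimal designs for heteroscedastic polynomials under non-informative priors: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For polynomial regression with an exponential variance function, Burghaus and Dette (2013) described the saturated designs which are Bayesian optimal with respect to the Jeffreys and the Berger-Bernardo prior. Their argument rests on the structure theory of canonical moments and on an optimization result of Dette and Wong. In this paper we give a short proof which needs neither. A design is represented by a tridiagonal matrix, and one identity for the gradient of the criterion yields the optimality equations and the boundary condition for both priors. We also show that the equations stated for the Jeffreys prior belong to an unbounded parameter range, and we give their correct form for compact parameter spaces.
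\end{abstract}

\section{Introduction}\label{sec1}

If the error variance in a regression model involves unknown parameters, then the quality of a design depends on these parameters, even if the mean is a polynomial. Bayesian criteria remove this dependence by averaging over a prior distribution [see \cite{chaver1995}]. For heteroscedastic polynomial models, Bayesian optimal designs with a fixed number of support points were found by \cite{detwon1996,detwon1998}. \cite{burdet2013} studied the Jeffreys and the Berger-Bernardo prior, which themselves depend on the design. Their main result (Theorem 4.1 in that reference) describes the optimal $(n+1)$-point designs for a polynomial of degree $n$ with exponential variance function.

The proof of this result follows the method of \cite{studden1980}, in which a criterion is maximized as a function of the canonical moments of the design. It quotes formulas for Hankel determinants and for the sum of the support points, as well as a theorem which recovers the support and the weights from the canonical moments [see \cite{dettstud1997}]. For the Jeffreys prior the last canonical moment is then found by eliminating between two of the stationarity equations. For the Berger-Bernardo prior the whole optimization is taken from \cite{detwon1998}.

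In this paper we keep Studden's coordinates, in which the result is stated, but use none of these quoted results. After a shift of the design to the origin, both criteria are a monomial in certain variables $\zeta_j$ times a function of their sum. For every such function the stationarity equations link each variable to the next. Consequently, either the last canonical moment equals $1$, or the $\zeta_j$ are proportional to their exponents. The second alternative is impossible for the Jeffreys prior on a half line, by a count of degrees, and it gives the Laguerre design for the Berger-Bernardo prior. Beyond calculus and linear algebra we need only Carath\'eodory's theorem and the recurrence for the Laguerre polynomials.

One correction is necessary. The result for the Jeffreys prior was stated for a compact parameter space, but derived by integrating one parameter over $[0,\infty)$, and for compact spaces it is false as stated (Remark \ref{rem1}). We prove the stated equations for the half line and, by the same argument, their correct version for compact spaces.

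The criteria are recalled in Section \ref{sec2}. In Section \ref{sec3} we derive from the definition all that is needed about canonical moments. Section \ref{sec4} contains the main result and its proof, followed by a supplement on uniqueness.

\section{Design criteria for non-informative priors}\label{sec2}

A design $\xi$ is a probability measure with finite support on the design space [see \cite{kiefer1974}]. Its information matrix is $M(\xi,\bm\theta)=\int I(x,\bm\theta)\,\xi(dx)$, where $I(x,\bm\theta)$ is the Fisher information of one observation at $x$. The parameter $\bm\theta\in\Theta$ consists of a part $\bm\theta_1$ of interest and a nuisance part $\bm\theta_2$, and $M_{11}$, $M_{22}$ denote the corresponding diagonal blocks of $M$. The priors of \cite{jeffreys1946} and \cite{berger1992} lead to the criteria
\begin{align}
\Phi_J(\xi)&=\int_\Theta |M(\xi,\bm\theta)|^{1/2}\,d\bm\theta, \label{J}\\
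\Phi_{BB}(\xi)&=\int\exp\Bigl\{\frac12\int \pi(\bm\theta_2|\bm\theta_1,\xi)\log\frac{|M(\xi,\bm\theta)|}{|M_{22}(\xi,\bm\theta)|}\,d\bm\theta_2\Bigr\}\,d\bm\theta_1 \label{BB}
\end{align}
[see \cite{burdet2013}]. Here $|\cdot|$ is the determinant, and $\pi(\bm\theta_2|\bm\theta_1,\xi)$ is the probability density in $\bm\theta_2$ proportional to $|M_{22}(\xi,\bm\theta)|^{1/2}$. An {\it optimal $(n+1)$-point design} with respect to one of these priors maximizes the corresponding criterion among the designs with $n+1$ support points.

\section{Canonical moments and tridiagonal matrices}\label{sec3}

Let $\xi$ be a design on $[0,b]$ with moments $c_k=\int x^k\xi(dx)$ and Hankel matrices $H_r=(c_{i+j})_{i,j=0}^r$. Denote by $c_k^-$ and $c_k^+$ the extreme values of the $k$th moment over the probability measures on $[0,b]$ whose first $k-1$ moments agree with those of $\xi$. By Carath\'eodory's theorem it suffices to consider designs here. The $k$th {\it canonical moment} of $\xi$ is
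\begin{equation}\label{can}
(c_k-c_k^-)/(c_k^+-c_k^-),
\end{equation}
provided that the denominator is positive. This ratio is invariant under a change of scale, so we assume $b=1$ in this section.

For a sequence $\zeta=(\zeta_1,\dots,\zeta_m)$ of positive numbers ($m\ge0$) put $\zeta_0=0$ and $\zeta_j=0$ for $j>m$. Define a symmetric tridiagonal matrix $T$ by its action on the unit vectors $e_0,\dots,e_m$ of $\mathbb R^{m+1}$,
\begin{equation}\label{T}
Te_j=\sqrt{\zeta_j}\,e_{j-1}+\sqrt{\zeta_{j+1}}\,e_{j+1}.
\end{equation}
We call $\zeta$ {\it admissible} if
\begin{equation}\label{adm}
\zeta_j=q_{j-1}p_j\quad(j=1,\dots,m),\qquad p_1,\dots,p_{m-1}\in(0,1),\quad p_m\in(0,1],
\end{equation}
where $q_0=1$ and $q_j=1-p_j$. The sequences $\zeta$ and $p=(p_1,\dots,p_m)$ determine each other, and we call $p$ admissible as well.

The content of the following theorem is classical. The factorization \eqref{adm} is that of a chain sequence [see \cite{wall1948}], and its relation to \eqref{can} can be found in \cite{skibinsky1968} and \cite{dettstud1997}. For the passage between measures and tridiagonal matrices see \cite{golwel1969} and \cite{dumede2002}. In matrix form the complete proof is brief.

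\begin{theorem}\label{thm1}
\begin{itemize}
\item[(a)] A sequence $\zeta$ of positive numbers is admissible if and only if no eigenvalue of $T^2$ exceeds $1$.
\item[(b)] The relations $c_k=\|T^ke_0\|^2$ $(k\ge0)$ define a bijection between the designs $\xi$ on $[0,1]$ and the admissible sequences. The support points of $\xi$ are the eigenvalues of $T^2$, and its first $m$ canonical moments are $p_1,\dots,p_m$.
\item[(c)] The design has $n+1$ support points $0=x_0<\dots<x_n$ if and only if $m=2n$. In this case
$$
\sum_{i=0}^n x_i=\sum_{j=1}^{2n}\zeta_j,\qquad |H_r|=\prod_{i=1}^r\zeta_1\zeta_2\cdots\zeta_{2i}\quad(r=1,\dots,n).
$$
\end{itemize}
\end{theorem}

{\bf Proof.} (a) Changing the sign of every second unit vector turns $T$ into $-T$. The condition on the eigenvalues therefore means that $I-T$ is nonnegative definite. Gaussian elimination in $I-T$ gives the pivots $q_0=1$ and $q_j=1-\zeta_j/q_{j-1}$. Since the entries next to the diagonal are nonzero, $I-T$ is nonnegative definite if and only if $q_1,\dots,q_{m-1}>0$ and $q_m\ge0$. This is \eqref{adm}.

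(b) By \eqref{T}, the vector $T^ke_0$ equals $\sqrt{\zeta_1\cdots\zeta_k}\,e_k$ plus a combination of $e_{k-2},e_{k-4},\dots$ whose coefficients involve only $\zeta_1,\dots,\zeta_{k-1}$. Hence
\begin{equation}\label{tri}
\|T^ke_0\|^2=\zeta_1\cdots\zeta_k+f_k(\zeta_1,\dots,\zeta_{k-1})\qquad(k\ge1),
\end{equation}
with functions $f_k$ which do not depend on $m$. Thus the moments determine $\zeta$, and of course they determine the design. If $\zeta$ is admissible, take an orthonormal basis of eigenvectors $u_i$ of $T^2$ and put mass $\langle u_i,e_0\rangle^2$ at the eigenvalue of $u_i$. By (a) this is a design on $[0,1]$, and it has the required moments.

Conversely, given $\xi$, split the mass of each support point $x$ equally between $\sqrt x$ and $-\sqrt x$. Let $\nu$ be the resulting measure, $m+1$ the number of its support points, and $e_0=1,e_1,\dots,e_m$ its orthonormal polynomials with positive leading coefficients. Multiplication by the variable $y$ in $L^2(\nu)$ is symmetric, raises the degree by one and reverses parity. Its matrix $T$ in this basis is therefore of the form \eqref{T}, and $\|T^ke_0\|^2=\int y^{2k}\nu(dy)=c_k$. The eigenvalues of $T$ are the support points of $\nu$. This identifies the support of $\xi$, and $\zeta$ is admissible by (a).

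Now let $k\le m$. By \eqref{tri}, a design shares its first $k-1$ moments with $\xi$ if and only if its sequence begins with $p_1,\dots,p_{k-1}$. Its $k$th moment is then $f_k+\zeta_1\cdots\zeta_{k-1}q_{k-1}t$, where $t$ is the next term of its sequence ($t=0$ if there is none). As $t$ ranges over $[0,1]$, the ratio \eqref{can} equals $p_k$.

(c) The first assertion follows by counting the support points of $\nu$, and both sums equal $\frac12{\rm tr}\,T^2$. Finally, $H_r$ is the Gram matrix of $e_0,T^2e_0,\dots,T^{2r}e_0$. These vectors form a triangular system with respect to $e_0,e_2,\dots,e_{2r}$, with diagonal entries $\sqrt{\zeta_1\cdots\zeta_{2i}}$. \hfill$\Box$

\section{Saturated designs for heteroscedastic polynomials}\label{sec4}

Let $n\ge1$, and assume that the response at $x\in[0,b]$ is normally distributed with mean and variance
\begin{equation}\label{model}
\mu(x,\bm\theta)=\sum_{j=0}^n\theta_jx^j,\qquad \sigma^2(x,\bm\theta)=\theta_{n+1}\exp(\theta_{n+2}x).
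\end{equation}
Here $\bm\theta_1=(\theta_0,\dots,\theta_n)^T$ and $\bm\theta_2=(\theta_{n+1},\theta_{n+2})^T$. The parameter space $\Theta\subset\mathbb R^{n+1}\times(0,\infty)\times[0,\infty)$ has positive Lebesgue measure, and $\Theta'$ will always denote a compact subset of $\mathbb R^{n+1}\times(0,\infty)$. The Fisher information is block diagonal with blocks
\begin{equation}\label{fish}
I_{11}=\frac{e^{-\theta_{n+2}x}}{\theta_{n+1}}\,(x^{i+j})_{i,j=0}^n,\qquad
I_{22}=\frac12\begin{pmatrix}\theta_{n+1}^{-2}&\theta_{n+1}^{-1}x\\ \theta_{n+1}^{-1}x&x^2\end{pmatrix}.
\end{equation}
Parts (1a) and (2) of the next theorem are the conclusions of Theorem 4.1 in \cite{burdet2013}, and (1b) is the correction announced in the introduction.

\begin{theorem}\label{thm2}
In model \eqref{model} an optimal $(n+1)$-point design exists in each of the following cases, and the canonical moments of every such design satisfy $p_1,\dots,p_{2n-1}\in(0,1)$.
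\begin{itemize}
\item[(1)] Consider the Jeffreys prior, where $\Theta$ is compact or $\Theta=\Theta'\times[0,\infty)$. Put
$$
s=\sum_{j=1}^{2n}q_{j-1}p_j,\qquad \ell(s)=\int_\Theta\theta_{n+1}^{-(n+3)/2}e^{-b\theta_{n+2}s/2}\,d\bm\theta,\qquad \rho=-\frac{\ell'(s)}{\ell(s)}.
$$
Then the canonical moments of an optimal design solve the system
\begin{align*}
&\frac{n+1}{2}\Bigl(\frac1{p_1}-\frac1{q_1}\Bigr)+\rho\,(p_2-1)=0,\\
&\frac{n+1}{2p_2}-\frac{n-1}{2q_2}+\rho\,(p_3-q_1)=0&&(\mbox{if } n\ge2),\\
&\frac{n-i+1}{2}\Bigl(\frac1{p_{2i-1}}-\frac1{q_{2i-1}}\Bigr)+\rho\,(p_{2i}-q_{2i-2})=0&&(2\le i\le n),\\
&\frac{n-i+1}{2p_{2i}}-\frac{n-i}{2q_{2i}}+\rho\,(p_{2i+1}-q_{2i-1})=0&&(2\le i<n).
\end{align*}
\begin{itemize}
\item[(a)] If $\Theta=\Theta'\times[0,\infty)$, then $\rho=1/s$ and $p_{2n}=1$.
\item[(b)] If $\Theta$ is compact, then $p_{2n}=1$ or $2\rho s=n(n+1)+2$.
\end{itemize}
\item[(2)] Consider the Berger-Bernardo prior, where $\Theta=\Theta'\times C$ is compact. Let $\gamma=\int_Ct\,dt/\int_Cdt$, and let $z$ be the largest zero of the Laguerre polynomial $L_n^{(1)}$. Then an optimal design has equal weights.
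\begin{itemize}
\item[(a)] If $b\gamma\ge z$, its support points are the zeros of $xL_n^{(1)}(\gamma x)$.
\item[(b)] If $b\gamma<z$, then $p_{2n}=1$ and
\begin{align*}
&\frac{n-i+1}{p_{2i-1}}-\frac{n-i+1}{q_{2i-1}}+b\gamma\,(p_{2i}-q_{2i-2})=0&&(1\le i\le n),\\
&\frac{n-i+1}{p_{2i}}-\frac{n-i}{q_{2i}}+b\gamma\,(p_{2i+1}-q_{2i-1})=0&&(1\le i<n).
\end{align*}
\end{itemize}
\end{itemize}
\end{theorem}

{\bf Proof.} {\it Step 1: a common form of the criteria.} Consider a design with weights $w_i$ at the points $bx_0<\dots<bx_n$. Let $H_r$ refer to the rescaled design on $x_0,\dots,x_n\in[0,1]$, and put $s=\sum x_i$. Vandermonde's determinant gives
\begin{equation}\label{vand}
|H_n|=\prod_iw_i\prod_{i<j}(x_j-x_i)^2,
\end{equation}
and $|H_1|$ is the variance of the rescaled design. From \eqref{fish}, using \eqref{vand} also with the weights $w_ie^{-b\theta_{n+2}x_i}$, we obtain
$$
|M_{11}|=b^{n(n+1)}\theta_{n+1}^{-(n+1)}|H_n|\,e^{-b\theta_{n+2}s},\qquad |M_{22}|=\tfrac14b^2\theta_{n+1}^{-2}|H_1|.
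$$
The density $\pi$ in \eqref{BB} is thus proportional to $1/\theta_{n+1}$, and under it $\theta_{n+2}$ has mean $\gamma$. Up to factors which do not depend on the design it follows that
\begin{equation}\label{crit}
\Phi_J^2\propto|H_1|\,|H_n|\,\ell(s)^2,\qquad \Phi_{BB}^2\propto|H_n|\,e^{-b\gamma s}.
\end{equation}

A shift of the design to the left preserves $|H_1|$ and $|H_n|$ and decreases $s$, so it strictly increases both criteria. We may therefore restrict ourselves to $x_0=0$. By Theorem \ref{thm1} the problem is then to maximize
\begin{equation}\label{F}
F=\psi(s)\prod_{j=1}^{2n}\zeta_j^{a_j},\qquad s=\sum_{j=1}^{2n}\zeta_j,
\end{equation}
over the admissible sequences of length $2n$. For the Berger-Bernardo prior we have $\psi(s)=e^{-b\gamma s}$ and $a_{2i-1}=a_{2i}=n-i+1$. For the Jeffreys prior $\psi=\ell^2$, and $a_1$, $a_2$ are raised to $n+1$.

As a function of $p$, $F$ is continuous on $[0,1]^{2n}$ and positive exactly at the admissible points. (In case (1a) we have $\psi(s)\propto s^{-2}$, but the product in \eqref{F} is at most $s^4$, so $F$ extends continuously by $0$ at $s=0$.) Hence the maximum is attained, and only at admissible points.

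\medskip
{\it Step 2: the gradient.} Put $\kappa=-\psi'(s)/\psi(s)$, which equals $2\rho$ in part (1) and $b\gamma$ in part (2), and
$$
\lambda_j=\frac{\partial\log F}{\partial\log\zeta_j}=a_j-\kappa\zeta_j .
$$
The variable $p_j$ occurs only in $\zeta_j=q_{j-1}p_j$ and $\zeta_{j+1}=q_jp_{j+1}$. At a maximum we therefore have, for $j=1,\dots,2n-1$,
\begin{equation}\label{key}
0=\frac{\partial\log F}{\partial p_j}=\frac{\lambda_j}{p_j}-\frac{\lambda_{j+1}}{q_j}
=\frac{a_j}{p_j}-\frac{a_{j+1}}{q_j}+\kappa\,(p_{j+1}-q_{j-1}).
\end{equation}
These are the equations in (2b) and, after division by $2$, those in (1). If $p_{2n}<1$, then $\partial\log F/\partial p_{2n}=\lambda_{2n}/p_{2n}$ vanishes too, and \eqref{key} gives successively $\lambda_{2n-1}=0,\dots,\lambda_1=0$. Thus at every maximum
\begin{equation}\label{alt}
p_{2n}=1\qquad\mbox{or}\qquad \kappa\zeta_j=a_j\quad(j=1,\dots,2n).
\end{equation}

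\medskip
{\it Step 3: the Jeffreys prior.} Summing the second alternative in \eqref{alt} gives $2\rho s=n(n+1)+2$, which proves (1b). In case (1a) we have $\ell(s)\propto1/s$, so that $2\rho s=2$ and only the first alternative remains.

\medskip
{\it Step 4: the Berger-Bernardo prior.} By \eqref{vand} and \eqref{crit} the weights enter the criterion only through $\prod w_i$, so they are equal at a maximum. The function $F=\prod_j\zeta_j^{a_j}e^{-b\gamma\zeta_j}$ can be maximized factor by factor, and its only maximizer in $(0,\infty)^{2n}$ is $\zeta_j^*=a_j/(b\gamma)$. This is the second alternative in \eqref{alt}.

Let $T_*$ be the matrix \eqref{T} for $\zeta^*$. It maps the span of the $n+1$ vectors $e_{2i}$ into the span of the $n$ vectors $e_{2i-1}$ and vice versa. Hence the eigenvalues of $T_*^2$ are $0$ and those of its restriction to the latter space. In the basis $e_{2n-1},\dots,e_3,e_1$ the restriction of $b\gamma T_*^2$ has the matrix
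$$
\begin{pmatrix}
2&\sqrt{1\cdot2}&&\\
\sqrt{1\cdot2}&4&\ddots&\\
&\ddots&\ddots&\sqrt{(n-1)n}\\
&&\sqrt{(n-1)n}&2n
\end{pmatrix}.
$$
The characteristic polynomials of its leading blocks satisfy
$$
Q_k(x)=(x-2k)\,Q_{k-1}(x)-k(k-1)\,Q_{k-2}(x),\qquad Q_0=1,\quad Q_{-1}=0,
$$
which is the recurrence for $(-1)^kk!\,L_k^{(1)}$ [see \cite{szego1975}, formula (5.1.10)]. The eigenvalues of $T_*^2$ are therefore the zeros of $xL_n^{(1)}(b\gamma x)$, and by Theorem \ref{thm1}(a) the sequence $\zeta^*$ is admissible if and only if $b\gamma\ge z$. If it is admissible, it is the unique maximizer, and Theorem \ref{thm1}(b) gives (2a) after scaling back to $[0,b]$. If it is not, then \eqref{alt} forces $p_{2n}=1$, which proves (2b). \hfill$\Box$

\begin{remark}\label{rem1}
{\rm \cite{burdet2013} state the conclusion of (1a) for compact $\Theta$, although their proof integrates $\theta_{n+2}$ over the half line. The distinction matters. For $\Theta=\Theta'\times[0,\tau]$ we have $\ell(s)\propto(1-e^{-b\tau s/2})/s$, and hence
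$$
\rho=\frac1s-\frac{b\tau/2}{e^{b\tau s/2}-1}<\frac1s .
$$
By (1b) it is still true that $p_{2n}=1$. But if $n\ge2$, then $p_2<1$, and the first equation in (1) cannot hold both with $\rho$ and with $1/s$ in its place. So no optimal design solves the system stated in that reference. We also note that the convention $q_0=0$ printed there in part (2b) should read $p_0=0$.}
\end{remark}

\begin{remark}\label{rem2}
{\rm The formula for $\gamma$ in part (2), which is that of \cite{burdet2013}, presupposes that the range of $\theta_{n+2}$ does not depend on the other parameters. For an arbitrary compact $\Theta$, Step 1 gives $\Phi_{BB}^2\propto|H_n|\psi(s)$ with
$$
\psi(s)^{1/2}=\int h(\bm\theta_1)\,e^{-b\gamma(\bm\theta_1)s/2}\,d\bm\theta_1,
$$
where $h>0$ does not depend on the design and $\gamma(\bm\theta_1)$ is the mean of $\theta_{n+2}$ under $\pi$. By H\"older's inequality $\log\psi$ is convex, so it lies above its tangent at the value $s^*$ of an optimal design. This design therefore also maximizes $|H_n|e^{-b\gamma s}$ for $b\gamma=-\psi'(s^*)/\psi(s^*)$, and part (2) holds with this value of $\gamma$.}
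\end{remark}

\begin{example}
{\rm Consider the Berger-Bernardo prior for quadratic regression on $[0,3]$ with $C=[0,4]$. Then $b\gamma=6$ and $Q_2(x)=x^2-6x+6$, so that $z=3+\sqrt3<b\gamma$. The sequence $\zeta^*=\frac16(2,2,1,1)$ is admissible, with $p=(\frac13,\frac12,\frac13,\frac14)$. The optimal $3$-point design has equal weights at $0$ and $(3\pm\sqrt3)/2$, that is, at $0$, $0.634$ and $2.366$. This agrees with Table 2 in \cite{burdet2013}.}
\end{example}

We close with a supplement which is not needed for Theorem \ref{thm2}. It shows that solving the equations does identify the optimal design.

\begin{theorem}\label{thm3}
In cases (1a) and (2b) of Theorem \ref{thm2} the system with $p_{2n}=1$ has exactly one solution in $(0,1)^{2n-1}$, and the optimal $(n+1)$-point design is unique.
\end{theorem}

{\bf Proof.} A solution exists by Theorem \ref{thm2}. Let $p$ be any solution. By \eqref{key} the $\lambda_j$ are all positive, all negative or all zero. In case (1a) they are positive, because their sum is $n(n+1)$. In case (2b) they are positive as well, since otherwise $T\ge T_*$ entrywise, and the spectral norms would satisfy $1\ge\|T\|^2\ge\|T_*\|^2=z/(b\gamma)>1$.

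As is usual in geometric programming, we regard $\log F$ as a function of the variables $\log\zeta_j$. It is concave, because $s$ and $\log s$ are convex in these variables. For any other admissible $p'$ of length $2n$, the inequality $\log t<t-1$ $(t\ne1)$ and \eqref{key} now give
\begin{align*}
\log\frac{F(p')}{F(p)}&\le\sum_{j=1}^{2n}\lambda_j\Bigl(\log\frac{p_j'}{p_j}+\log\frac{q_{j-1}'}{q_{j-1}}\Bigr)\\
&<\sum_{j=1}^{2n-1}\Bigl(\frac{\lambda_j}{p_j}-\frac{\lambda_{j+1}}{q_j}\Bigr)(p_j'-p_j)+\lambda_{2n}(p_{2n}'-1)\le0 .
\end{align*}
Thus $p$ is the only maximizer of $F$. \hfill$\Box$

\bigskip
{\bf Acknowledgements.} The results reproved here are due to \cite{burdet2013} and, as regards the optimization in part (2), to \cite{detwon1998}. Logarithmic derivatives of Laplace transforms, such as $\rho$, already occur in the designs of \cite{detwon1996}. We have not seen the full text of the two papers of Dette and Wong and claim no priority over them for individual steps. The extremal property of the Laguerre zeros goes back to Stieltjes [see \cite{szego1975}, Section 6.7], and the factorization in Step 4 is a deterministic counterpart of the bidiagonal Laguerre model of \cite{dumede2002}. Our comments on the paper of Burghaus and Dette refer to its arXiv version.

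\end{document}
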